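# Byzantine mirror descent in every norm: one extra dimension per faulty machine

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study smooth stochastic convex optimization in $\mathbb R^d$ with $m$ worker machines, of which an $\alpha$-fraction may be Byzantine. Each machine returns one stochastic gradient in each of $T$ rounds, and the noise has finite variance in an arbitrary dual norm. In known guarantees for general norms, the Byzantine part of the error carries a geometric factor as large as $\sqrt d$. We give a polynomial-time algorithm with statistical error $\tilde O\big(\sqrt{(R^2+d+\alpha m)/(mT)}\big)$, where $R^2$ is the range of the mirror map. This holds when $\alpha$ is bounded away from $1/2$, $m\gtrsim\log T$, and the bound is below a small constant. Each Byzantine machine thus costs as much as one more dimension. In every norm, the statistical rate is minimax optimal once $\alpha m\gtrsim R^2+d\log d$. We also show that the term $d$ cannot be dropped when the constraint set and the mirror map are black boxes. For constant $\alpha$, $m\le d$, $mT\gtrsim d\log d$, and $R^2$ between $d/m$ and $d$ up to logarithms, polynomially many oracle calls leave a worst-case error $\tilde\Omega(\sqrt{d/(mT)})$.

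## I. Introduction

Mirror descent adapts a first-order method to the geometry of a problem. Ding, Wei, and Jovanović [1] made it robust to Byzantine machines in order to weaken the dimension dependence of robust learning. After its step size is tuned, their bound contains a Byzantine term of order $\alpha R/\sqrt T$, where $R$ is the radius of the mirror map. On the probability simplex, $R^2=\log d$. On the cube, however, every mirror map has $R^2\gtrsim d$. With a constant fraction of faults, such a bound is no better than that of a single good machine.

The factor $R$ appears because machines are tested one at a time. A coalition can hide a common bias below the norm of each member's accumulated noise. Exposing the bias seems to require maximizing a quadratic form over the unit ball, which is intractable in general. We show that this maximization can be avoided in every norm.

### A. System model

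Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$, and let $\mathcal W$ be a compact convex set of diameter at most $W$. The loss $F(w)=\mathbb E_{z\sim\mathcal D}f(w;z)$ is convex and $L$-smooth on $\mathcal W$, with minimizer $w^\star$.

An unknown set $\Omega\subseteq[m]$ of at least $(1-\alpha)m$ machines is good. It is fixed in advance, and $1/m\le\alpha<1/2$. In round $t$ the master broadcasts a point $\tilde w_t\in\mathcal W$. Each good machine returns $\nabla_t^i=\nabla f(\tilde w_t;z_t^i)$ for a fresh independent sample. The other machines return arbitrary vectors, which may depend on everything up to and including the current round.

*Assumption 1:* For all $w\in\mathcal W$, $\mathbb E\nabla f(w;z)=\nabla F(w)$ and $\mathbb E\|\nabla f(w;z)-\nabla F(w)\|_*^2\le V^2$.

Unless stated otherwise, we rescale so that $V=W=1$.

### B. Related work

Alistarh, Allen-Zhu, and Li [2] obtained the rate $\tilde O(1/\sqrt{mT}+\alpha/\sqrt T)$ for bounded Euclidean noise by testing the history of each machine. The analysis in [1] extends this to 2-smooth dual norms and the simplex. For finite Euclidean variance, the stochastic error of robust methods scales as $\sqrt{(1/m+\alpha)/T}$ [3], [4].

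Transferring these results to another norm multiplies both terms by the distortion between the norms. A recent study of operator-norm geometry leaves the removal of such a factor open [5]. Methods for stored data [6], [7] and for online robust mean estimation [8] also work with a Euclidean structure.

For mean estimation in a general norm, the efficient algorithm of Steinhardt, Charikar, and Valiant [9] assumes that quadratic forms can be approximately maximized over the dual ball. It needs only a directional variance bound, which is weaker than Assumption 1. Discrete distributions can be learned efficiently in $\ell_1$ from untrusted batches [10]–[12]. The idea closest to ours appears in that literature: the variation between batches is compared with the variation predicted by the individual samples [11].

We also borrow the vector median and the test along the iterates from [2], acceleration from [13], log-determinant regularization from [14], and self-normalization by symmetry from [15]. Our oracle lower bound combines a hidden extreme point, as in [16], with a score identity of the kind used in fingerprinting arguments [17].

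### C. Our contributions

Choose coordinates in which $\|w\|\le\|w\|_2\le\rho\|w\|$, and put
$$d_\rho=d\log(1+\rho^2/d)\le\rho^2 .$$
John's theorem gives $\rho\le\sqrt d$, and hence a quadratic mirror map with $R^2\le d$. If the unit ball is well bounded and given by a separation oracle, coordinates with $\rho=d^{O(1)}$ can be found in polynomial time [18, Sec. 4.6]. Then $d_\rho=O(d\log d)$.

1. **An algorithm for every norm** (Theorem 8). Let $\alpha$ be bounded away from $1/2$, $m\gtrsim\log(T/\delta)$, and $mT\gtrsim\Lambda$, where $\Lambda=R^2+d_\rho+\alpha m+\log(8/\delta)$. With probability $1-\delta$, the error is $O\big(LR^2/T^2+\sqrt{\Lambda/(mT)}\big)$. The algorithm uses norm evaluations, one mirror step per round, and polynomially many arithmetic operations.

2. **Statistical optimality** (Proposition 9). The term $\sqrt{\alpha/T}$ is necessary in every norm, and it is the whole statistical error once $\alpha m$ dominates $\Lambda$. On $\ell_p$ balls with $p\ge2$ and $mT\ge d$, the statistical error is optimal at constant confidence without this last condition.

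3. **Necessity of the dimension term** (Theorem 11). For constant $\alpha$, $m\le d$, and the range of $R$ and $T$ given in Section V, no black-box method with polynomially many oracle calls improves the bound by more than $O(\sqrt{\log d})$.

To our knowledge, this is the first efficient method for arbitrary norms whose $\alpha$-dependent error term has no geometric factor.

### D. Organization of the paper

Section II collects the tools, and Section III describes the algorithm. Section IV proves the error bound, and Section V proves the lower bounds. Section VI lists what remains open. Auxiliary proofs are in the Appendix.

## II. Preliminaries

*Definition 1:* A mirror map of radius $R$ is a lower semicontinuous function $\Phi$ that is 1-strongly convex on $\mathcal W$ with respect to $\|\cdot\|$, has minimum $0$, is at most $R^2$ on $\mathcal W$, and is infinite elsewhere.

Its conjugate is $\Psi(x)=\max_w\{\langle x,w\rangle-\Phi(w)\}$. By convex duality, $\nabla\Psi$ takes values in $\mathcal W$ and is 1-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$. We use the lazy form of mirror descent,
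$$x_1=0,\qquad x_{t+1}=x_t-\eta\xi_t,\qquad w_t=\nabla\Psi(x_t).\tag{1}$$
For $w\in\mathcal W$, define
$$\Delta_t=\Psi(x_t)+\Phi(w_{t+1})-\langle x_t,w_{t+1}\rangle,\qquad \varphi_{t,w}(y)=\Psi(x_t+y)-\Psi(x_t)-\langle y,w\rangle .$$

*Lemma 1:* The iterates (1) satisfy:

1. $\Delta_t\ge\frac12\|w_{t+1}-w_t\|^2$;
2. $\langle y,w_{t+1}-w\rangle\le\varphi_{t,w}(y)+\Delta_t$ for every $y$;
3. $\sum_{s\le t}h_s\big(\eta\langle\xi_s,w_{s+1}-w^\star\rangle+\Delta_s\big)\le R^2$ for every nonincreasing sequence $h_s\in[0,1]$.

*Lemma 2:* Fix $x_t$. Let $\zeta_1,\dots,\zeta_k$ be independent, with $\|\zeta_i\|_*\le1$, $\|\mathbb E\zeta_i\|_*\le\sigma^2$, and $\mathbb E\|\zeta_i\|_*^2\le\sigma^2$. Then $\mathbb E\exp\varphi_{t,w}(\sum_i\zeta_i)\le e^{4k\sigma^2}$.

*Proofs:* See Appendix A. ∎

We write $[y]=y/\max\{1,\|y\|_*\}$ for clipping and $a_+=\max\{a,0\}$. Standard basis vectors are denoted by $\mathbf e_i$.

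## III. Self-normalized Byzantine mirror descent

Set
$$\kappa=1-2\alpha,\quad \gamma=\sqrt{\frac{\Lambda}{mT}},\quad \theta=\frac{\Lambda}{\alpha m},\quad c=\frac{160}{\kappa},\quad \frac1\eta=\frac4\kappa\Big(K+\frac{2Lm\gamma}{T}\Big).$$
Here $K\ge20/\kappa$ depends only on $\kappa$ and is fixed in the proof of Theorem 8. Note that $\theta\ge1$ and $m\theta\ge2\Lambda$.

The algorithm tests clipped differences between the messages of two machines. For two good machines, this difference has a symmetric distribution. A harmful coalition has a witness: its indicator vector together with the direction $w^\star-w_1$. We relax witnesses to the set
$$\mathcal Z=\{Z\in\mathbb R^{(m+d)\times(m+d)}:\ Z\succ0,\ Z_{ii}=1\text{ for }i\le m\}.$$
This set places no constraint on the direction. Instead, each direction is charged the second moment of the reported differences along it. The true witness pays little, because the master can check the dual norm of each difference. Define
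$$N(p,q)=pq^\top+qp^\top-c\,qq^\top,\qquad \mathcal R(Z)=\operatorname{tr}Z-\log\det Z-m-d,$$
$$\Gamma(S)=\max_{Z\in\mathcal Z}\{\langle S,Z\rangle-\mathcal R(Z)\}.\tag{2}$$
We have $\mathcal R\ge0$ and $\Gamma(0)=0$. The maximum is attained whenever $\langle S,\cdot\rangle$ is bounded above on $\mathcal Z$. Let $p^{ij}=(\mathbf e_i-\mathbf e_j,0)\in\mathbb R^{m+d}$.

*Lemma 3:* Let $p=p^{ij}$. Then $\langle N(p,q),Z\rangle\le1$ for all $q$ and all $Z\in\mathcal Z$. If $\langle S,\cdot\rangle$ is bounded above on $\mathcal Z$, $q$ is random with a symmetric law, and $1\le\lambda\le c/16$, then
$$\mathbb E\exp\{\Gamma(S+\lambda N(p,q))-\Gamma(S)\}\le1 .$$

*Proof:* See Appendix B. ∎

**Algorithm 1.** Start from $x_1=0$, $\bar w_0=w_1$, $\Omega_1=[m]$, and $S_0=0$, with all pair statistics zero. For $t=1,\dots,T$, put $\tau_t=2/(t+1)$ and do the following.

1. Broadcast $\tilde w_t=(1-\tau_t)\bar w_{t-1}+\tau_tw_t$. Scale the replies to $g_t^i=\gamma(t/T)\nabla_t^i$.

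2. Let $g_t^{\rm med}$ be a message within dual distance $2/9$ of more than half of the $m$ messages, or any message if there is none. Set
$$\xi_t=\sum_{i\in\Omega_t}\big(g_t^{\rm med}+[g_t^i-g_t^{\rm med}]\big).$$

3. Compute $w_{t+1}$ by (1), and set $\bar w_t=(1-\tau_t)\bar w_{t-1}+\tau_tw_{t+1}$.

4. Put $y_t^{ij}=[g_t^i-g_t^j]$ if $i,j\in\Omega_t$, and $y_t^{ij}=0$ otherwise. Set
$$N_t^{ij}=N\Big(p^{ij},\big(0,\tfrac{\rho}{\sqrt\Lambda}\,y_t^{ij}\big)\Big),\qquad S_t=S_{t-1}+\frac1m\sum_{i<j}N_t^{ij}.$$
Find $Z_t\in\mathcal Z$ within $1/T$ of the maximum that defines $\Gamma(S_t)$.

5. Update the pair statistics
$$A_t^{ij}=\sum_{s\le t}\langle y_s^{ij},w_{s+1}-w_1\rangle,\qquad B_t^{ij}=\sum_{s\le t}\langle N_s^{ij},Z_s\rangle,\qquad E_t^{ij}=\sum_{s\le t}\|y_s^{ij}\|_*^2,$$
and the scores
$$\beta_t^{ij}=\frac{\kappa}{48}E_t^{ij}+\frac{|A_t^{ij}|+(B_t^{ij})_+}{K},\qquad \beta_t^i=\frac1m\sum_{j\ne i}\beta_t^{ij}.$$

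6. Set $\Omega_{t+1}=\{i\in\Omega_t:\beta_t^i\le\theta\}$.

The output is $\bar w_T$.

*Remark 1:* Step 4 minimizes a self-concordant function under linear equality constraints. At $Z=I$ the optimality gap is at most $mT(1+c\rho^2)$. Newton's method with line search therefore needs $\mathrm{poly}(m,T,\rho,1/\kappa)$ iterations [19, Secs. 9.6 and 10.2]. The remaining work in a round is $O(m^2)$ norm evaluations, one evaluation of $\nabla\Psi$, and polynomially many arithmetic operations.

Unlike the methods of [1] and [2], Algorithm 1 may remove good machines. We only need a constant fraction of them to survive.

## IV. Convergence analysis

Throughout this section we assume
$$m\ge\frac{12}{\kappa}\log\frac{8T}{\delta},\qquad mT\ge\frac{324}{\kappa}\Lambda .\tag{3}$$
The symbol $C_\kappa$ denotes constants that depend on $\kappa$ but not on $K$.

Put $\nabla_t=\nabla F(\tilde w_t)$, $\bar g_t=\gamma(t/T)\nabla_t$, and $\epsilon_t^j=g_t^j-\bar g_t$. Given the past, the vectors $\epsilon_t^j$ with $j\in\Omega$ are i.i.d. and centered, with $\mathbb E\|\epsilon_t^j\|_*^2\le\gamma^2$. Define
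$$n_t=\frac{|\Omega_t|}m,\quad h_t=\frac{|\Omega\cap\Omega_t|}{m},\quad \nu_t=n_t\sum_{j\in\Omega\cap\Omega_t}[\epsilon_t^j],\quad r_t=\frac1m\sum_{i\notin\Omega,\,j\in\Omega}y_t^{ij}.$$
A pair $i<j$ is *good* if both machines are good, and *bad* otherwise.

### A. Six events

For $\ell\in[m]$, let $\mathcal M_\ell$ consist of the good pairs with $i+j\equiv\ell\pmod m$. These sets are matchings, and they partition the good pairs. For coefficients $\lambda=(\lambda_{ij})$ on $\mathcal M_\ell$, define
$$X_t(\ell,\lambda)=\sum_{s\le t}\varphi_{s,w_1}\Big(\sum_{\mathcal M_\ell}\lambda_{ij}y_s^{ij}\Big),\qquad \lambda_{ij}\in\{-1,1\},$$
$$Y_t(\ell,\lambda)=\sum_{s\le t}\Big\{\Gamma\Big(S_{s-1}+\sum_{\mathcal M_\ell}\lambda_{ij}N_s^{ij}\Big)-\Gamma(S_{s-1})\Big\},\qquad \lambda_{ij}\in\{1,1+9/\kappa\}.$$
Each increment applies only good messages to a state fixed before the round. This is what lets us handle Byzantine machines that see the current samples.

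*Proposition 4:* With probability at least $1-\delta$, the following hold for all $t\le T$:

- (a) $\|g_t^{\rm med}-\bar g_t\|_*\le1/3$;
- (b) $\sum_{s\le t}\sum_{j\in\Omega}\|[\epsilon_s^j]\|_*^2\le3\Lambda$;
- (c) $\sum_{s\le t}\varphi_{s,w^\star}(-\nu_s)\le5\Lambda$;
- (d) $\frac1m\sum_\ell\max_\lambda X_t(\ell,\lambda)\le9\Lambda+m$;
- (e) $\frac1m\sum_\ell Y_t(\ell,\mathbf 1)\le\Lambda$;
- (f) $\frac1m\sum_\ell\max_\lambda Y_t(\ell,\lambda)\le\Lambda+m$.

*Proof:* See Appendix C. ∎

The rest of the analysis is deterministic and assumes (a)–(f).

### B. Key upper bounds

*Lemma 5:* For all $t\le T$,
$$\frac1m\sum_{\rm bad}\beta_t^{ij}\le\Big(1+\frac\kappa8\Big)\Lambda,\qquad \frac1m\sum_{\rm good}E_t^{ij}\le6\Lambda,\qquad \frac1m\sum_{i<j}E_t^{ij}\le\frac{60\Lambda}{\kappa}.$$

*Proof:* See Appendix D. ∎

The next lemma bounds the bias of the coalition and shows that the matrix test does little harm to good machines.

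*Lemma 6:* For all $t\le T$,
$$\sum_{s\le t}\langle r_s,w^\star-w_1\rangle\le\tfrac98K\Lambda+C_\kappa\Lambda,\qquad \frac1m\sum_{\rm good}(B_t^{ij})_+\le\tfrac\kappa8K\Lambda+C_\kappa m\theta .$$

*Proof:* See Appendix E. ∎

*Lemma 7:* We have $h_t\xi_t=m\,n_th_t\bar g_t+\nu_t+r_t+e_t$, where $\sum_{t\le T}\|e_t\|_*\le C_\kappa\Lambda$.

*Proof:* See Appendix F. ∎

### C. Statistical error bound

*Theorem 8:* Let $F$ be convex and $L$-smooth in an arbitrary norm, and let Assumption 1 and (3) hold with $V=W=1$. With probability at least $1-\delta$, Algorithm 1 returns $\bar w_T$ with
$$F(\bar w_T)-F(w^\star)\le C\left(\frac{LR^2}{T^2}+\sqrt{\frac{R^2+d_\rho+\alpha m+\log(8/\delta)}{mT}}\right),$$
where $C$ depends only on $1-2\alpha$ and is bounded when $\alpha$ is bounded away from $1/2$.

*Proof:* Write $G_t=F(\bar w_t)-F(w^\star)$, $a_t=t(t+1)/2$, and $\mathcal D_t=\sum_{s\le t}\Delta_s$. We show by induction that $h_t\ge\kappa/2$. This holds for $t=1$. Suppose it holds up to time $t$.

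*Step 1: the descent inequality.* We have $\bar w_s-\tilde w_s=\tau_s(w_{s+1}-w_s)$ and $a_s\tau_s^2\le2$. Smoothness, convexity, and Lemma 1(1) give
$$a_sG_s-a_{s-1}G_{s-1}\le s\langle\nabla_s,w_{s+1}-w^\star\rangle+2L\Delta_s .$$
The weights $n_sh_s\le1$ are nonincreasing, and $G_s\ge0$. Summation by parts yields
$$\sum_{s\le t}m\,n_sh_s\langle\bar g_s,w_{s+1}-w^\star\rangle\ge\frac{m\gamma}{T}\big(n_th_ta_tG_t-2L\mathcal D_t\big).\tag{4}$$

We now bound the other three terms of Lemma 7. By Lemma 1(2) and (c),
$$\sum_{s\le t}\langle\nu_s,w^\star-w_{s+1}\rangle\le5\Lambda+\mathcal D_t .$$
By Lemmas 5 and 6,
$$\sum_{s\le t}\langle r_s,w^\star-w_{s+1}\rangle\le\sum_{s\le t}\langle r_s,w^\star-w_1\rangle+\frac1m\sum_{\rm bad}|A_t^{ij}|\le\tfrac94K\Lambda+C_\kappa\Lambda .$$
The terms $e_s$ contribute at most $C_\kappa\Lambda$. Insert these bounds and (4) into Lemma 1(3). For $K$ large enough in terms of $\kappa$,
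$$\frac{m\gamma}{T}n_th_ta_tG_t+\Big(\frac{\kappa}{2\eta}-1-\frac{2Lm\gamma}{T}\Big)\mathcal D_t\le\frac{R^2}{\eta}+3K\Lambda .\tag{5}$$
The coefficient of $\mathcal D_t$ is at least $\kappa/(4\eta)\ge K$. Hence
$$\mathcal D_t\le4R^2/\kappa+3\Lambda\le7\Lambda/\kappa .\tag{6}$$

*Step 2: good machines survive.* On each matching, choose $\lambda_{ij}$ to be the sign of $A_t^{ij}$. Lemma 1(2), (d), and (6) give
$$\frac1m\sum_{\rm good}|A_t^{ij}|\le9\Lambda+m+\mathcal D_t\le C_\kappa m\theta .$$
A good pair contributes to the scores of two good machines, and a bad pair to at most one. Lemmas 5 and 6 therefore give
$$\sum_{i\in\Omega}\beta_t^i\le\Big(1+\frac\kappa8\Big)\Lambda+\frac\kappa4\Lambda+\frac\kappa4\Lambda+\frac{C_\kappa}{K}m\theta .$$
Recall that $\Lambda=\alpha m\theta\le m\theta/2$. Fix $K$ so that, in addition, $C_\kappa/K\le3\kappa/16$. The right side is then at most $(\alpha+\kappa/2)m\theta$.

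The score of a removed machine stays above $\theta$. Thus at most $(\alpha+\kappa/2)m$ good machines have been removed, and $h_{t+1}\ge1-2\alpha-\kappa/2=\kappa/2$. This completes the induction.

*Step 3: the error.* Take $t=T$ in (5), and use $n_Th_T\ge\kappa^2/4$, $a_T\ge T^2/2$, and $\Lambda=mT\gamma^2$. We obtain
$$G_T\le\frac{64LR^2}{\kappa^3T^2}+\frac{56K}{\kappa^3}\,\gamma .\qquad∎$$

*Remark 2:* For general $V$ and $W$, replace $R$ by $R/W$ in $\Lambda$, and multiply the square-root term by $VW$.

*Remark 3:* With a quadratic mirror map and constant $\delta$, the statistical error is $O(\rho/\sqrt{mT}+\sqrt{\alpha/T})$. The distortion $\rho$ multiplies only the first term. For example, $\rho=d^{1/2-1/p}$ on the $\ell_p$ ball with $p\ge2$, and $\rho=\sqrt n$ on the operator-norm ball of $n\times n$ matrices.

## V. Lower bounds

All instances in this section have linear losses, so $L=0$. The first result uses standard arguments [20], [21] and places no limit on computation.

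*Proposition 9:*

1. For every norm and every $\mathcal W$ of diameter 1, each algorithm has error at least $\frac17\sqrt{\alpha/T}$ with probability at least $2/5$ on some instance with $V=1$.
2. On the unit $\ell_p$ ball with $2\le p\le\infty$ and $mT\ge d$, each algorithm has error at least $\frac1{20}d^{1/2-1/p}/\sqrt{mT}$ with probability at least $1/7$ on some fault-free instance with $V=2$.

*Proof:* See Appendix G. ∎

Without faults, mirror descent has error $O(R/\sqrt{mT})$ on linear losses. One might therefore hope to delete $d_\rho$ from Theorem 8. We show that an efficient black-box method cannot do so.

The norm is now $\ell_\infty$, and all numerical parameters are known. The algorithm learns about $\mathcal W$ and $\Phi$ through calls that return any of the following:

- $\Psi(x)$ and $\nabla\Psi(x)$;
- $\Phi(w)$, with a subgradient if the value is finite;
- a maximizer of a linear function over $\mathcal W$;
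- a Euclidean projection onto $\mathcal W$.

Ties are broken by least Euclidean norm. The algorithm may be randomized, and all other computation is free. An output outside $\mathcal W$ has infinite error.

Let $r^2=R^2-4$. The *reference geometry* is $\mathcal W_0=\{w:\|w\|_\infty\le1,\ \|w\|_2\le r\}$ with $\Phi_0(w)=\|w\|_2^2$.

*Lemma 10:* For each $v$ with $\|v\|_\infty\le1/2$, the set $\mathcal W_v=\operatorname{conv}(\mathcal W_0\cup\{v\})$ has a mirror map $\Phi_v$ of radius $R$ with the following property. Every oracle query determines a vector $x$, not depending on $v$, such that $(\mathcal W_v,\Phi_v)$ and $(\mathcal W_0,\Phi_0)$ give the same answer whenever $\langle v,x\rangle\le\frac r2\|x\|_2$.

*Proof:* See Appendix H. ∎

*Theorem 11:* There are absolute constants $c_1,C_1>0$ with the following property. Suppose that
$$m\le d,\qquad \alpha mT\ge C_1d\log d,\qquad 9\le R^2\le\frac{c_1\alpha d}{\log d},\qquad 2\le Q\le\exp\Big(\frac{c_1\alpha mR^2}{d}\Big).$$
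For every algorithm with at most $Q$ oracle calls, there is an instance with $W\le2$, $V\le4$, and mirror radius $R$ on which the error is at least
$$c_1\sqrt{\frac{\alpha d}{mT\log d}}$$
with probability at least $1/2$. The Byzantine messages in this instance are fixed in advance.

*Proof:* Put $n=mT/d$ and $\pi=\alpha/10$. Below, $C$ denotes absolute constants.

*Step 1: a random instance.* Draw $\mu\sim\mathcal N(0,I/n)$. A sample is $z=(\mu_J+\omega)\mathbf e_J$, where $J$ is uniform on $[d]$ and $\omega\sim\mathcal N(0,1)$. The loss is $-\langle z,w\rangle$, so $F(w)=-\langle\mu,w\rangle/d$.

Give every machine $T$ independent samples, and let every machine report them faithfully. Independently, mark machine $i$ as Byzantine, written $b_i=1$, with probability $\pi$. Let $n_{ij}$ count the samples of machine $i$ with $J=j$, and let $\Xi_{ij}$ be the sum of their variables $\omega$. With $\lambda=C_0\sqrt{\log d}$ for a large constant $C_0$, define
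$$v_j=\frac{\pi n\mu_j-\sum_ib_i\Xi_{ij}}{\lambda\sqrt{\pi n}} .$$
The geometry is $(\mathcal W_v,\Phi_v)$. It depends only on $\mu$, $b$, and the Byzantine samples. Given these, the good machines still hold fresh i.i.d. samples.

*Step 2: the instance is valid.* By Markov's inequality, $\sum_ib_i\le\alpha m$ with probability at least $0.9$. Given this event, a Chernoff bound gives $\sum_ib_in_{ij}\le3\alpha n$ for all $j$, except with probability $de^{-\alpha n}$.

Given $b$ and such counts, each $\lambda v_j$ is a centered Gaussian of variance at most $31$. Given also $\mu$, the variable $\lambda\langle\mu,v\rangle$ is Gaussian with mean $\sqrt{\pi n}\|\mu\|_2^2$ and variance at most $30\|\mu\|_2^2$. The hypotheses make $\pi d$ larger than any prescribed constant. Hence, with probability at least $0.85$,
$$\sum_ib_i\le\alpha m,\quad \|v\|_\infty\le\frac12,\quad \frac d{2n}\le\|\mu\|_2^2\le\frac{2d}n,\quad \langle\mu,v\rangle\ge\frac{d}{4\lambda}\sqrt{\frac\pi n}.\tag{7}$$
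Under (7), Assumption 1 holds in the $\ell_1$ norm with $V=4$.

*Step 3: the data hide $v$.* Condition on all $mT$ samples, and put $n_j=\sum_in_{ij}$. The law of $b$ is unchanged. The coordinates $\mu_j$ are independent of $b$ and of each other, and are Gaussian with variance $1/(n+n_j)$.

Let hats denote conditional means. The Gaussian posterior formula gives $n\hat\mu_j=\sum_i\hat\Xi_{ij}$. Consequently,
$$\lambda\sqrt{\pi n}\,v_j=\sum_i(\pi-b_i)\hat\Xi_{ij}+\Big(\pi n+\sum_ib_in_{ij}\Big)(\mu_j-\hat\mu_j).\tag{8}$$
Both terms have conditional mean zero.

For fixed $m\times d$ matrices $M_k$ and independent standard Gaussians $\omega_k$, [22, Thm. 4.1.1] gives
$$\mathbb E\Big\|\sum_k\omega_kM_k\Big\|_{\rm op}\le\sqrt{2\sigma^2\log(m+d)},\quad \sigma^2=\max\Big\{\Big\|\sum_kM_kM_k^\top\Big\|_{\rm op},\Big\|\sum_kM_k^\top M_k\Big\|_{\rm op}\Big\}.$$
Given the indices $J$, the matrix $\Xi$ is such a series with $\sigma^2=\max\{T,\max_jn_j\}$. Also $n\le T$. By the Chernoff, Jensen, and Markov inequalities, with probability at least $0.98$,
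$$\max_jn_j\le3n,\qquad \|\hat\Xi\|_{\rm op}^2\le CT\log d .$$
For such data, apply to (8) first the Gaussian moment generating function given $b$, and then Hoeffding's lemma in $b$. For every $x$,
$$\mathbb E\big[e^{\langle v,x\rangle}\mid\text{data}\big]\le\exp\Big(\frac{4n+\|\hat\Xi\|_{\rm op}^2/4}{2\lambda^2\pi n}\|x\|_2^2\Big)\le\exp\Big(\frac{Cd}{\alpha m}\|x\|_2^2\Big).\tag{9}$$

*Step 4: the algorithm misses $v$.* Run the algorithm with the reference oracle, and append a projection query at its output $\hat w$. The resulting $Q+1$ vectors of Lemma 10 depend only on the data and the random seed. By (9), each violates the condition of that lemma with probability at most $\exp(-\alpha mR^2/(Cd))$. For small $c_1$, the total probability of a violation is at most $0.02$.

Thus, with probability at least $3/4$, (7) holds and the true run agrees with the reference run. The appended query then shows that $\hat w\in\mathcal W_0$ or $\hat w\notin\mathcal W_v$. In the first case,
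$$F(\hat w)-F(w^\star)\ge\frac{\langle\mu,v\rangle-r\|\mu\|_2}{d}\ge\frac1{4\lambda}\sqrt{\frac\pi n}-r\sqrt{\frac2{dn}}\ge\frac1{8\lambda}\sqrt{\frac\pi n},$$
by the upper bound on $R^2$. Averaging yields a valid choice of $\mu$, $b$, and the Byzantine samples for which this failure has probability at least $1/2$. ∎

*Remark 4:* Fix $\alpha\in(0,1/2)$. Let $m\le d$, $mT\gtrsim d\log d$, and $Q>T$, and suppose that
$$d\log Q/m\lesssim R^2\lesssim d/\log d .$$
Theorems 8 and 11 then show that the optimal black-box error for linear losses is $\sqrt{d/(mT)}$, up to a factor $O(\sqrt{\log d})$. For polynomial $Q$, at the lower end of this range, it exceeds $R/\sqrt{mT}+1/\sqrt T$ by a factor $\tilde\Omega(\min\{\sqrt m,\sqrt{d/m}\})$. For $m\gtrsim d$ there is no such excess, by Theorem 8.

## VI. Conclusion

Under finite variance, $\alpha m$ Byzantine machines cost a polynomial-time learner no more than $\alpha m$ extra dimensions, in every norm. The algorithm never searches the unit ball for a harmful direction. It measures directions by the reported noise instead.

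Three questions remain open.

- For $\alpha\to0$, the dimension terms in Theorems 8 and 11 differ by a factor $\sqrt\alpha$.
- For almost surely bounded noise, the optimal Euclidean term is $\alpha/\sqrt T$ up to logarithms [2], whereas our bound gives $\sqrt{\alpha/T}$. The bound of [1] can therefore be better for small $\alpha$. It is also better on the simplex when $d\gg m$.
- Our constants grow as $\alpha\to1/2$, and we have not optimized them.

## Appendix

### A. Proofs of Lemmas 1 and 2

Lemma 1(1) holds because $w_t$ maximizes the 1-strongly concave function $\langle x_t,\cdot\rangle-\Phi$. Part (2) is the inequality $\Psi(x_t+y)\ge\langle x_t+y,w_{t+1}\rangle-\Phi(w_{t+1})$.

For part (3), put $P_s=\Psi(x_s)+\Phi(w^\star)-\langle x_s,w^\star\rangle$. Then $P_s\ge0$, $P_1\le R^2$, and
$$P_s-P_{s+1}=\eta\langle\xi_s,w_{s+1}-w^\star\rangle+\Delta_s .$$
Summation by parts gives the claim.

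For Lemma 2, the function $\varphi=\varphi_{t,w}$ is 1-smooth, $\varphi(0)=0$, and $\|\nabla\varphi\|\le W=1$. Hence
$$\varphi(y+\zeta)-\varphi(y)\le U:=\langle\nabla\varphi(y),\zeta\rangle+\tfrac12\|\zeta\|_*^2,\qquad |U|\le\tfrac32\|\zeta\|_*\le\tfrac32 .$$
In this range $e^U\le1+U+U^2$, so $\mathbb Ee^U\le1+4\sigma^2$. Apply this to $\zeta_1,\dots,\zeta_k$ in turn. ∎

### B. Proof of Lemma 3

For $Z\in\mathcal Z$, put $a=p^\top Zp$, $b=p^\top Zq$, and $s=q^\top Zq$. Then $a\le4$ and $b^2\le4s$. Thus $\langle N(p,q),Z\rangle=2b-cs\le4/c\le1$.

For the second claim, replace $q$ by $\lambda q$ and $c$ by $c/\lambda$. We may then assume $\lambda=1$ and $c\ge16$. Let $Z$ attain $\Gamma(S)$. First-order optimality gives, for every $Z'\in\mathcal Z$,
$$\langle S,Z'\rangle-\mathcal R(Z')\le\Gamma(S)-\operatorname{tr}(Z^{-1}Z')+\log\det(Z^{-1}Z')+m+d .$$
Write $N=N(p,q)$. Since $N\preceq pp^\top/c$ and $a<c$, we have $Z^{-1}-N\succ0$. Add $\langle N,Z'\rangle$ to both sides and maximize the right side over all $Z'\succ0$. This gives
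$$\Gamma(S+N)-\Gamma(S)\le-\log\det(I-ZN).$$
The matrix $N$ has rank at most two, and
$$\det(I-ZN)=(1-b)^2+(c-a)s\ge1-2b+4b^2 .$$
Replacing $q$ by $-q$ changes the sign of $b$. Finally,
$$\frac12\Big(\frac1{1-2b+4b^2}+\frac1{1+2b+4b^2}\Big)=\frac{1+4b^2}{1+4b^2+16b^4}\le1 .\qquad∎$$

### C. Proof of Proposition 4

Put $u=\log(8/\delta)\le\Lambda$. We show that each event fails with probability at most $e^{-u}$. Note that $\Omega_s$, $x_s$, and $S_{s-1}$ are determined before round $s$.

(a) By (3), a good machine has $\|\epsilon_t^j\|_*>1/9$ with probability at most $81\gamma^2\le\kappa/4$. By a Chernoff bound, fewer than $\kappa m/2$ good machines do so in a given round, except with probability $e^{-\kappa m/12}\le\delta/(8T)$.

In that case more than $m/2$ messages lie within $1/9$ of $\bar g_t$. Each of them is a valid median, and every valid median lies within $2/9$ of one of them.

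(b) The variable $U=\|[\epsilon_s^j]\|_*^2$ lies in $[0,1]$, so $\mathbb Ee^U\le e^{2\gamma^2}$. Markov's inequality gives the bound $2mT\gamma^2+u\le3\Lambda$.

(c) We have $\|\mathbb E[\epsilon_s^j]\|_*\le\mathbb E(\|\epsilon_s^j\|_*-1)_+\le\gamma^2$, where the inner brackets denote clipping. By Lemma 2, $\exp\{\sum_{s\le t}\varphi_{s,w^\star}(-\nu_s)-4mt\gamma^2\}$ is a supermartingale. Ville's maximal inequality gives the bound $4\Lambda+u$.

(d)–(f) Given the past, the differences $y_s^{ij}$ on one matching are independent and symmetric, with $\mathbb E\|y_s^{ij}\|_*^2\le4\gamma^2$. There are at most $m/2$ of them. By Lemma 2, $\exp\{X_t(\ell,\lambda)-8mt\gamma^2\}$ is a supermartingale. Since $1+9/\kappa\le c/16$, applying Lemma 3 to one pair at a time shows that $\exp Y_t(\ell,\lambda)$ is also a supermartingale.

By convexity,
$$\exp\Big(\frac1m\sum_\ell\max_\lambda Y_t(\ell,\lambda)\Big)\le\frac1m\sum_\ell\sum_\lambda e^{Y_t(\ell,\lambda)} .$$
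The right side is a supermartingale with initial value at most $2^{m/2}$, so Ville's inequality gives (f). The same argument for $X_t$ gives (d). Using only $\lambda=\mathbf 1$ gives (e). ∎

### D. Proof of Lemma 5

In one round, each of $E^{ij}$, $|A^{ij}|$, and $(B^{ij})_+$ grows by at most 1. For the last one, use Lemma 3. A machine's score therefore grows by at most $\kappa/48+2/K\le\kappa/8$, and it is frozen after removal. Hence $\beta_t^i\le(1+\kappa/8)\theta$ for every $i$. Summing over the at most $\alpha m$ Byzantine machines gives the first bound.

For a good pair, $\|y_s^{ij}\|_*^2\le2\|[\epsilon_s^i]\|_*^2+2\|[\epsilon_s^j]\|_*^2$, so (b) gives the second bound. By the first bound, bad pairs contribute at most $\frac{48}{\kappa}\cdot\frac98\Lambda$ to the third. ∎

### E. Proof of Lemma 6

*Upper bound on the potential.* For any matrix $N$, the approximate optimality of $Z_s$ gives
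$$\Gamma(S_s)-\frac1T\le\langle S_s,Z_s\rangle-\mathcal R(Z_s)\le\Gamma(S_{s-1}+N)+\langle S_s-S_{s-1}-N,Z_s\rangle .$$
Take $N=\sum_{\mathcal M_\ell}\lambda_{ij}N_s^{ij}$, sum over $s\le t$, and average over $\ell$. This holds on every sample path, so $\lambda$ may be chosen in hindsight. By Lemma 5, $\frac1m\sum_{\rm bad}B_t^{ij}\le\frac98K\Lambda$. Therefore
$$\Gamma(S_t)+\frac1m\sum_{\rm good}(\lambda_{ij}-1)B_t^{ij}\le1+\frac1m\sum_\ell Y_t(\ell,\lambda)+\frac98K\Lambda .\tag{10}$$

*Lower bounds on the potential.* Let
$$M=\frac{\rho^2}{\Lambda m}\sum_{s\le t}\sum_{i<j}y_s^{ij}(y_s^{ij})^\top,\qquad U=(I+cM)^{-1}.$$
Since $\|y\|_2\le\|y\|_*$, Lemma 5 gives $\operatorname{tr}M\le60\rho^2/\kappa$. By concavity of the logarithm,
$$\log\det(I+cM)\le d\log\Big(1+\frac{60c\rho^2}{\kappa d}\Big)\le\frac{60c}{\kappa}\,d_\rho\le C_\kappa\Lambda .$$
The choice $Z=\operatorname{diag}(I,U)$ in (2) gives
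$$\Gamma(S_t)\ge-\log\det(I+cM)\ge-C_\kappa\Lambda .\tag{11}$$

Next, let $\chi\in\{0,1\}^m$ be the indicator of the Byzantine machines, and put
$$k=\Big(\chi,\ \tfrac{\sqrt\Lambda}{\rho}(w^\star-w_1)\Big),\qquad Z=\tfrac12kk^\top+\operatorname{diag}\big(I-\tfrac12\operatorname{Diag}\chi,\ U\big)\in\mathcal Z .$$
The second block of $k$ has squared Euclidean norm at most $\Lambda$. Also $\log\det Z\ge\log\det U-\alpha m$, and
$$\big\langle N_s^{ij},\tfrac12kk^\top\big\rangle\ge(\chi_i-\chi_j)\langle y_s^{ij},w^\star-w_1\rangle-\tfrac c2\|y_s^{ij}\|_*^2 .$$
Substituting this $Z$ into (2) and using Lemma 5 gives
$$\Gamma(S_t)\ge\sum_{s\le t}\langle r_s,w^\star-w_1\rangle-\frac{30c}{\kappa}\Lambda-\frac\Lambda2-\alpha m-\log\det(I+cM).\tag{12}$$

*Conclusion.* For the first claim, combine (12), (e), and (10) with $\lambda=\mathbf 1$. For the second, take $\lambda_{ij}=1+9/\kappa$ exactly when $B_t^{ij}>0$. Then (10), (11), and (f) give
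$$\frac9\kappa\cdot\frac1m\sum_{\rm good}(B_t^{ij})_+\le\frac98K\Lambda+m+C_\kappa\Lambda .\qquad∎$$

### F. Proof of Lemma 7

For $i\in\Omega_t$ and $j\in\Omega\cap\Omega_t$, define $e_t^{ij}$ by
$$g_t^{\rm med}+[g_t^i-g_t^{\rm med}]=\bar g_t+y_t^{ij}+[\epsilon_t^j]+e_t^{ij}.$$
If $\|g_t^i-g_t^j\|_*\le1/3$ and $\|\epsilon_t^j\|_*\le1/3$, then (a) shows that no clipping occurs, and $e_t^{ij}=0$. In all cases $\|e_t^{ij}\|_*\le4$. Hence
$$\|e_t^{ij}\|_*\le36\big(\|y_t^{ij}\|_*^2+\|[\epsilon_t^j]\|_*^2\big).$$
Sum the defining identity over $i$ and $j$, and divide by $m$. The terms $y_t^{ij}$ with both indices good cancel by antisymmetry. This gives the decomposition, and Lemma 5 and (b) bound the remainder. ∎

### G. Proof of Proposition 9

(1) Choose $a$ with $\|a\|_*=1$ such that $\langle a,\cdot\rangle$ has range of length 1 on $\mathcal W$. Let $f(w;z)=z\langle a,w\rangle$ and $\pi=\alpha/10$. Under hypothesis $\pm$, let $z=\pm\sqrt{T/\pi}$ with probability $\pi/T$, and $z=0$ otherwise. Then $\mathbb Ez^2=1$.

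The laws $P_\pm$ of one machine's $T$ samples are within total variation distance $\pi$. Hence there are laws $P_\pm'$ with
$$(1-\pi)P_++\pi P_+'=(1-\pi)P_-+\pi P_-' .$$
Make each machine Byzantine with probability $\pi$, and let it draw its messages from $P_\pm'$. The master's view then has the same law under both hypotheses, while the two errors of any output sum to $\sqrt{\pi/T}$. The number of faults exceeds $\alpha m$ with probability at most $1/10$. The claim follows.

(2) Draw $v$ uniformly from $\{\pm1\}^d$, and put $\varepsilon=\frac15\sqrt{d/(mT)}$. Let $z=\zeta\mathbf e_J$, with $J$ uniform and $\zeta\in\{\pm1\}$ of mean $\varepsilon v_J$. The loss is $-\langle z,w\rangle$.

The data laws obtained by flipping one $v_j$ have Kullback–Leibler divergence at most $3\varepsilon^2mT/d$. By Pinsker's inequality, the posterior mean $\hat v$ satisfies $\mathbb E|\hat v_j|\le1/4$. For the conjugate exponent $p'\le2$,
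$$\mathbb E\langle v,\hat w\rangle\le\mathbb E\|\hat v\|_{p'}\le d^{1/p'}/2 .$$
The expected error is therefore at least $\varepsilon d^{-1/p}/2$, and the error never exceeds $2\varepsilon d^{-1/p}$. So it is at least $\varepsilon d^{-1/p}/4$ with probability at least $1/7$. ∎

### H. Proof of Lemma 10

*The mirror map.* Let $H_0$ and $H_v$ be the support functions of $\mathcal W_0$ and $\mathcal W_v$. Let $\Psi_0$ be the conjugate of $\Phi_0$ on $\mathcal W_0$. Then $H_0-r^2\le\Psi_0\le H_0$, and $\nabla\Psi_0$ is $\frac12$-Lipschitz from $\ell_1$ to $\ell_\infty$. Define the convex function
$$\Psi_v(x)=\max_{0\le\tau\le1}\big\{(1-\tau)\Psi_0(x)+\tau(\langle v,x\rangle-r^2)-4\tau^2\big\}.$$
The maximizer $\tau(x)$ is the projection of $(\langle v,x\rangle-r^2-\Psi_0(x))/8$ onto $[0,1]$, so it is $\frac3{16}$-Lipschitz. The gradient $\nabla\Psi_v=(1-\tau)\nabla\Psi_0+\tau v$ therefore has Lipschitz constant at most $\frac12+\frac32\cdot\frac3{16}<1$.

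Moreover, $H_v-R^2\le\Psi_v\le H_v$ and $\Psi_v(0)=0$. Hence $\Phi_v=\Psi_v^*$ is a mirror map of radius $R$ on $\mathcal W_v$. Since $\Psi_v\ge\Psi_0$, we have $\Phi_v\le\Phi_0$.

*The queries.* Call $y$ *blind* if $\langle v,y\rangle\le H_0(y)/2$. We have
$$H_0(y)=\min_x\{\|y-x\|_1+r\|x\|_2\}.$$
Fix a minimizer $x$ for each $y$. Since $\|v\|_\infty\le1/2$, the condition $\langle v,x\rangle\le\frac r2\|x\|_2$ implies that $y$ is blind. It remains to assign to each query a vector $y$ whose blindness forces equal answers.

- For a query to $\Psi$ at $y$, blindness gives $\tau(y)=0$. The values and gradients agree.
- For linear maximization in a direction $y\ne0$, blindness gives $\langle v,y\rangle<H_0(y)$. The sets of maximizers agree. For $y=0$, both oracles return $0$.
- For a projection of $w$, let $w'$ be its projection onto $\mathcal W_0$ and take $y=w-w'$. If $y$ is blind, then $w'$ also maximizes $\langle y,\cdot\rangle$ over $\mathcal W_v$, so the projections agree. The same $y$ handles a query to $\Phi$ at $w\notin\mathcal W_0$, where both values are infinite.
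- For a query to $\Phi$ at $w\in\mathcal W_0$, take $y=2w$, the least-norm subgradient of $\Phi_0$. If $y$ is blind, then $\Psi_v(y)=\Psi_0(y)$ and $\nabla\Psi_v(y)=w$. Thus $\Phi_v(w)=\Phi_0(w)$ and $y\in\partial\Phi_v(w)\subseteq\partial\Phi_0(w)$, so the answers agree. ∎
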